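# How many hidden units can large weights replace? Bounds for one-hidden-layer Gaussian and perceptron networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large output weights let hidden units cancel one another, and this can reduce the number of units needed to approximate a function. We measure this saving for one-hidden-layer networks with a fixed number $d$ of inputs. Suppose that a Hölder continuous function on a ball is uniformly approximated within $\varepsilon$ by $m$ units with output weights at most $B\ge e$ and arbitrary inner parameters. We show that, on any fixed smaller concentric ball, it is approximated within $3\varepsilon$ by a network of the same type with all parameters polynomial in $m/\varepsilon$. Up to logarithmic factors, the new network has at most $m\min(m,\log B)^{d-1}$ units in the case of Gaussian radial-basis functions, and at most $m\log B$ units in the case of hyperbolic tangent perceptrons. The first bound allows $B=\infty$ and is optimal, up to logarithmic factors, for every $B$. The second is optimal in the same sense when $B=e^m$ and $d\ge2$. The Gaussian bound rests on a Bernstein inequality for sums of Gaussians with arbitrary widths and coefficients.

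**Keywords.** Size of weights, one-hidden-layer networks, radial-basis functions, sigmoidal perceptrons, Bernstein inequality, rates of approximation.

## 1 Introduction

Hidden units and large weights are two resources of a network, and to some extent either can stand in for the other. Stinchcombe and White [2] and Hornik [3] showed that universal approximation survives a bound on the weights. Girosi and Poggio [4] observed that two units with diverging weights can approximate a derivative of the activation function to any accuracy.

Kůrková [1] studied this second mechanism systematically. Under conditions on the unit and on the growth of the weights, she proved that limits of networks of fixed size are combinations of derivatives of the unit with respect to its parameters. She stressed that finite precision limits the use of such approximations, and she expected local and non-local units to be efficient for different functions. Her paper leads to a quantitative question: if large weights are forbidden, how many more units are needed?

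Later work on networks of fixed size describes their limits and the divergence of their parameters [5, 6, 7]. Other papers relate the size of parameters to approximation of whole function classes [10, 11], or examine it in particular constructions [12]. Weight reduction for individual networks is known in other settings. Vardi and Shamir [8] obtain polynomial weights for ReLU networks by increasing the depth from $k$ to $3k+3$ and the width polynomially. Li, Reichman, Williams and Wu [9] bound the weights of depth-two sigmoidal circuits computing Boolean functions.

For Gaussian networks, Hangelbroek and Ron [13] proved direct approximation theorems with variable widths, and Mhaskar [14] proved converse theorems for separated centroids. Separation excludes the merging of units on which Kůrková's constructions depend. We know of no earlier bound of the right order on what unrestricted cancellation can save.

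Here we give such bounds for the two types of units considered in [1]. They hold for each target function separately, in the supremum norm, with no restriction on the inner parameters of the original network. They are interior estimates, since the new network approximates on a slightly smaller ball. Up to logarithmic factors, the worst-case number of units with polynomially bounded parameters needed to replace $m$ units with output weights at most $B$ is as follows.

| Type of unit | Upper bound | Matching lower bound |
|---|---|---|
| Gaussian radial-basis function | $m\min(m,\log B)^{d-1}$ | all $d$ and all $e\le B\le\infty$ |
| hyperbolic tangent perceptron | $m\log B$ | $d\ge2$ and $B=e^m$ |

Thus, with exponential weights and $d\ge2$, $m$ local units can do the work of about $m^d$ units. For $m$ non-local units the figure is about $m^2$, whatever the dimension.

Section 2 fixes notation. Section 3 states the Bernstein inequality. Sections 4 and 5 treat local and non-local units, and Section 6 discusses what remains open. The proofs are collected in Section 7.

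## 2 Networks with large and with moderate weights

Let $A$ be the closed unit ball of $\mathbb R^d$, and fix $0<a<1$. We write $\|\cdot\|_X$ for the supremum norm on $X$ and $\omega_f$ for the modulus of continuity of $f$. Positive constants $C,c$ depend only on $d$ and $a$ unless stated otherwise, and may change from line to line.

Put $\gamma(t)=e^{-t^2}$ and $\tau(t)=\tanh t$. For $e\le B\le\infty$, let $\mathcal G(m,B)$ and $\mathcal P(m,B)$ consist, respectively, of the functions

$$\sum_{i=1}^m w_i\,\gamma(b_i|\mathbf x-\mathbf v_i|)\qquad\text{and}\qquad\sum_{i=1}^m w_i\,\tau(\mathbf v_i\cdot\mathbf x+b_i),$$

with real output weights $|w_i|\le B$. In the first sum, the widths $b_i>0$ and centroids $\mathbf v_i\in\mathbb R^d$ are arbitrary. So are the input weights $\mathbf v_i$ and biases $b_i$ in the second.

Our upper bounds use the following setting:

$$f\in\mathcal C(A),\quad \|f\|_A\le1,\quad \varepsilon,\delta\in(0,1),\quad \omega_f(\delta)\le\varepsilon,\quad M=\frac{3m}{\varepsilon\delta}. \tag{2.1}$$

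For a fixed Hölder continuous $f$, we can take $M$ polynomial in $m/\varepsilon$. We regard a network as moderate if all its parameters, inner ones included, are bounded by $M^C$. Polynomial bounds of this kind are the usual requirement for storing parameters with logarithmically many bits [19].

## 3 A Bernstein inequality for Gaussian networks

By cancellation, Gaussian units can produce oscillations far from all their centroids. The following inequality limits the frequency of these oscillations in terms of the number of units alone.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $d=1$ and $F\in\mathcal G(m,\infty)$, and suppose that no centroid lies in $(x-\rho,x+\rho)$. Then for every $r\ge1$,*

$$|F^{(r)}(x)|\le\Big(\frac{C(m+r)}{\rho}\Big)^r\,\|F\|_{[x-\rho,x+\rho]}.$$

Real exponentials are limits of multiples of Gaussians with receding centroids. Hence the case $r=1$ contains, up to the constant, the inequality of Borwein and Erdélyi [15] for exponential sums. In particular, the linear dependence on $m$ is optimal.

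The proof regards $F$ as a solution of the heat equation with $m$ point sources. This view was used to count zeros of Gaussian mixtures in [16]. We use it to count sign changes among the coefficients of a suitable power series. The factorization in that step is of the kind used for bell-shaped functions [22].

## 4 Local hidden units

**Theorem 4.1** *Assume (2.1), let $e\le B\le\infty$, and suppose that $\|f-F\|_A\le\varepsilon$ for some $F\in\mathcal G(m,B)$. Then there is a Gaussian network $G$ with at most*

$$C(\log M)^C\; m\,\min(m,\log B)^{d-1}$$

*units, and all parameters bounded by $M^C$, such that $\|f-G\|_{aA}\le3\varepsilon$.*

In one variable, therefore, weights of any size save at most a polylogarithmic factor. In more variables the saving permitted by the theorem does occur, even at constant accuracy.

**Theorem 4.2** *For all sufficiently large $m$ and all $e\le B\le\infty$, there is $f\in\mathcal G(m,B)$, with $\|f\|_A\le1$ and Lipschitz constant at most $m^C$, such that the following holds. If $G\in\mathcal G(n,\exp(\log^2m))$ and $\|f-G\|_{aA}\le1/8$, then*

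$$n\ge c\,\frac{m\min(m,\log B)^{d-1}}{(\log m)^{2d}}.$$

These bounds determine how much large weights can improve a rate of approximation. Say that $f$ has *moderate order* $s$ on $X$ if there are Gaussian networks $G_n$, with at most $n$ units and all parameters bounded by a polynomial in $n$, such that $\|f-G_n\|_X=O(n^{-s})$.

**Corollary 4.3** *Let $s>0$, $0\le\theta\le1$ and $s_\theta=s/(1+(d-1)\theta)$.*

*(i) Suppose that $f$ is Hölder continuous and its uniform distance on $A$ from $\mathcal G(m,\exp(m^\theta))$ is $O(m^{-s})$. Then $f$ has on $aA$ every moderate order smaller than $s_\theta$. For $\theta=1$ the bound on the weights can be omitted.*

*(ii) Some $f$ satisfying the hypothesis of (i) has on $aA$ no moderate order greater than $s_\theta$.*

In this interior sense, unrestricted weights can multiply the order of approximation of a Hölder function by $d$, and by no more.

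## 5 Non-local hidden units

For perceptrons, the power of $\log B$ does not grow with the dimension.

**Theorem 5.1** *Assume (2.1), let $e\le B<\infty$, and suppose that $\|f-F\|_A\le\varepsilon$ for some $F\in\mathcal P(m,B)$. Then there is a hyperbolic tangent network $G$ with at most*

$$C(\log M)^C\;m\log B$$

*units, and all parameters bounded by $M^C$, such that $\|f-G\|_{aA}\le3\varepsilon$.*

The proof uses the expansion of ridge functions in orthogonal polynomials on the ball [18], localized in the manner of ridgelets [23]. Its main point is that cancellation among $k$ directions can be reproduced, with moderate coefficients, by little more than $k$ directions.

**Theorem 5.2** *Let $d\ge2$. For all sufficiently large $m$ there is $f$, with $\|f\|_A\le1$ and Lipschitz constant at most $m$, which lies within $1/m$ of a member of $\mathcal P(m,e^m)$ on $A$ and has the following property. If $G\in\mathcal P(n,\exp(\log^2m))$ and $\|f-G\|_{aA}\le3/m$, then $n\ge c\,m^2/(\log m)^8$.*

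## 6 Discussion

The extremal examples for the two types of units are different. For Gaussians they are concentric rings, produced by units with a common centroid. A moderate network has to place centroids throughout the region filled by the rings. For perceptrons they are sums of plane waves with frequencies on a cubic curve. Large weights produce all these waves from one group of units, whereas a moderate network has to build each wave separately.

We have not determined the exact saving for perceptrons when $\log B$ is much smaller or much larger than $m$. An analogue of Theorem 3.1 for the hyperbolic tangent would be a first step in the latter case. We also make no claim about approximation up to the boundary of $A$, or about the dependence of the constants on $d$.

## 7 Proofs

We write $\|\nu\|$ for the total variation of a measure and $T_n$ for the Chebyshev polynomials. The heat kernel is $E_t(\mathbf x)=(4\pi t)^{-d/2}e^{-|\mathbf x|^2/4t}$ for $t>0$, and $E_t=0$ for $t\le0$.

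For $k\ge1$ and $\rho>0$ there is a *cutoff of order $k$ and radius $\rho$* [20, Section 1.4]. This is a function $0\le\chi\le1$, equal to $1$ on $[-\rho,\rho]$ and supported in $[-2\rho,2\rho]$, with $|\chi^{(j)}|\le(Ck/\rho)^j$ for $j\le k$.

Taking the real part of the exponent of a Gaussian gives the following fact.

**(G)** If the centroid of a Gaussian unit is at distance at least $\rho$ from a real point $\mathbf x$, then the unit has modulus at most $1$ at all complex points within $\rho/2$ of $\mathbf x$.

We begin with two standard lemmas.

**Lemma 7.1** *Let $H$ be holomorphic on $|z|\le\rho$, bounded there by $e^L$ with $L\ge1$, and bounded by $1$ on the real diameter. Then $|H^{(r)}(0)|\le(C(L+r)/\rho)^r$.*

**Proof.** In each half-disc, the harmonic measure of the semicircle at $z$ is at most $C|z|/\rho$. Hence $\log|H(z)|\le CL|z|/\rho$. Apply Cauchy's estimate with radius $\rho r/(L+r)$. □

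**Lemma 7.2** *Let $\nu$ be a finite real measure on a set $X\subset\mathbb R^p$ covered by $n$ cubes of side $h$, and let $k\ge1$. There is a measure $\nu'$ with at most $Cnk^p$ atoms, all in $X$, such that $\|\nu'\|\le\|\nu\|$ and*

$$\Big|\int H\,d(\nu-\nu')\Big|\le C2^{-k}\|\nu\|$$

*for every $H$ holomorphic and bounded by $1$ on the polydiscs of radius $ch$ centred in $X$. Here $C$ depends on $p$ and $c$.*

**Proof.** Divide $X$ into $Cn$ pieces so small that on each piece every such $H$ is within $C2^{-k}$ of a Taylor polynomial of degree less than $k$. On each piece, Tchakaloff's theorem [21] replaces the positive and negative parts of $\nu$ by positive measures with at most $k^p$ atoms and the same moments of degree less than $k$. □

Let $Z(g)$ be the number of sign changes of $g$. A bound on $Z$ passes to pointwise limits, and convolution with a Gaussian does not increase $Z$ [17]. Adding a point mass before such a convolution increases $Z$ by at most two, as one sees by approximating the mass by a tall narrow box.

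**Lemma 7.3** *Let $d=1$.*

*(i) A linear combination of $m$ Gaussians has at most $2m$ sign changes.*

*(ii) If all $x_j>0$, then $g(t)=\sum_{j=1}^m w_jE_{t+t_j}(x_j)$ has at most $2m$ sign changes.*

**Proof.** (i) As in [16], the combination is obtained by alternately adding point masses and convolving with Gaussians.

(ii) We may assume that the pairs $(x_j,t_j)$ are distinct and all $w_j\ne0$. Put

$$W(x,t)=\tfrac12\sum_jw_j\big(E_{t+t_j}(x-x_j)+E_{t+t_j}(x+x_j)\big).$$

Then $W$ is even in $x$ and $W(0,t)=g(t)$. Let $2z(t)=Z(W(\cdot,t))$, and let $n(t)$ count the $j$ with $t+t_j>0$. By the preceding remarks, $z(t)-2n(t)$ is nonincreasing. It starts at $0$ and is at least $-2m$.

Once $n(t)>0$, the sign of $W(x,t)$ as $x\to\infty$ does not depend on $t$. It is the sign of the $w_j$ with largest $t_j$, ties being broken by largest $x_j$. So whenever $g(t)\neq0$, its sign is determined by the parity of $z(t)$. Every sign change of $g$ therefore lowers $z-2n$. □

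**Proof of Theorem 3.1**

Normalize so that $x=0$, $\rho=2$ and $\|F\|_{[-2,2]}=1$. The even part of $F$ is $u(\cdot,0)$, where

$$u(x,t)=\sum_{i=1}^m w_i'\big(E_{t+t_i}(x-v_i)+E_{t+t_i}(x+v_i)\big),\qquad t_i>0,\quad v_i\ge2.$$

*Step 1: an expansion.* The function $u(\cdot,t)$ is even and entire. Hence

$$u(x,t)=\cos x\sum_{n\ge0}\alpha_n(t)\sin^{2n}x$$

near $x=0$, and $\sum\alpha_n(t)y^n$ converges for $|y|<1$. The $\alpha_n$ are smooth and bounded. They vanish for large negative $t$ and are analytic near $t=0$. Since

$$(\cos x\sin^{2n}x)''=2n(2n-1)\cos x\sin^{2n-2}x-(2n+1)^2\cos x\sin^{2n}x,$$

the heat equation gives

$$(2n+2)(2n+1)\,\alpha_{n+1}=\alpha_n'+(2n+1)^2\alpha_n. \tag{7.1}$$

*Step 2: $Z(\alpha_n)\le4m$ for all $n$.* We use the following form of Rolle's theorem, obtained by applying the mean value theorem to $e^{\beta t}U$.

**(R)** Let $U$ be continuously differentiable and vanish for large negative $t$. If $U$ has alternating signs at $s_0<\dots<s_k$, then $U'+\beta U$ has the same sequence of signs at some points $s_0'<\dots<s_k'<s_k$.

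In particular, convolving such a function with an exponential density does not increase $Z$.

Put $g(t)=u(\pi/2,t)$. By Lemma 7.3(ii), $Z(g)\le4m$. The Laplace transform of $t\mapsto E_t(x)$ is $e^{-|x|\sqrt p}/(2\sqrt p)$. Since all $v_i>\pi/2$, the two-sided transforms of $g$ and $\alpha_0$ satisfy

$$\hat g(p)=\cosh\Big(\frac{\pi\sqrt p}2\Big)\hat\alpha_0(p)=\hat\alpha_0(p)\prod_{j\ge0}\Big(1+\frac p{(2j+1)^2}\Big).$$

By (7.1) and uniqueness of Laplace transforms, $\alpha_n(t)$ is a positive multiple of

$$\mathbb E\,g\Big(t-\sum_{j\ge n}\frac{X_j}{(2j+1)^2}\Big),$$

where the $X_j$ are independent standard exponential variables. The series converges almost surely, and $g$ is bounded and continuous. So this expectation is a pointwise limit of convolutions of $g$ with finitely many exponential densities. Hence $Z(\alpha_n)\le4m$.

*Step 3: the sequence $(\alpha_n(0))$ has at most $4m$ sign changes.* If some $\alpha_n$ vanishes identically near $0$, so do all later ones, and we consider only the preceding indices. Let $\sigma_n$ be the sign of $\alpha_n$ immediately to the left of $0$, and $Z_n$ its number of sign changes on $(-\infty,0)$.

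A longest alternating sequence for $\alpha_n$ on this half-line ends with the sign $\sigma_n$. By (7.1) and (R), $Z_{n+1}\ge Z_n$, with strict inequality if $\sigma_{n+1}\ne\sigma_n$. Thus $(\sigma_n)$ has at most $4m$ sign changes. Every nonzero $\alpha_n(0)$ has the sign $\sigma_n$, which proves the claim.

*Step 4: a complex bound.* The function $H(y)=\sum\alpha_n(0)y^n$ is bounded by $\sqrt2$ on $[0,1/2]$. Choose distinct $p_1,\dots,p_k\in\{\frac12,\frac32,\dots\}$, with $k\le4m$, so that the numbers $\alpha_n(0)\prod_j(p_j-n)$ are all nonnegative or all nonpositive. The operator

$$H\mapsto(2p+1)\int_0^1s^pH(sy)\,ds-H(y)$$

has norm at most $3$ on $\mathcal C[0,1/2]$. It multiplies $y^n$ by $(p-n)/(p+n+1)$, the factor familiar from Müntz's theorem. Apply it for $p=p_1,\dots,p_k$ and evaluate at $y=1/2$. All terms then have one sign, so

$$|\alpha_n(0)|\,2^{-n}\prod_{j=1}^k\frac{|p_j-n|}{p_j+n+1}\le\sqrt2\,3^k.$$

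The $j$-th smallest of the distances $|p_i-n|$ is at least $j/4$, and $p_i+n+1\le|p_i-n|+2n+1$. The product is therefore at least

$$\prod_{j=1}^k\frac j{j+8n+4}=\binom{k+8n+4}{k}^{-1}\ge2^{-k-8n-4}.$$

Thus $|\alpha_n(0)|\le C6^{4m}2^{9n}$, and the even part of $F$ is bounded by $e^{Cm}$ on a disc of absolute radius. Lemma 7.1 proves the theorem for even $r$.

For odd $r$, use

$$|F^{(r)}(0)|\le h^{-1}\|F^{(r-1)}\|_{[-h,h]}+h\|F^{(r+1)}\|_{[-h,h]},\qquad h=\frac1{m+r},$$

and apply the even case with radius $1$ at the points of $[-h,h]$. □

Near the centroids we need a different estimate. It uses monotonicity of derivatives, in the spirit of Yomdin's parametrizations [24].

**Lemma 7.4** *Let $V$ be spanned by $k$ univariate Gaussians, let $I$ be a compact interval, and let $\rho>0$, $r\ge1$. There are $4k(r+2)$ intervals of length $4\rho$ such that, for every $y$ outside them with $[y-\rho,y+\rho]\subset I$,*

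$$|H^{(r)}(y)|\le k^2(2r/\rho)^r\|H\|_I\qquad\text{for all }H\in V.$$

**Proof.** Suppose that $H^{(r)}$ is monotone on $[y-\rho,y+\rho]$ and $H^{(r)}(y)\neq0$. On one half of this interval it keeps its sign and has modulus at least $|H^{(r)}(y)|$. An $r$-th difference with step $\rho/r$ gives

$$|H^{(r)}(y)|\le(2r/\rho)^r\|H\|_I. \tag{7.2}$$

Also, for $H\in V$, the function $H^{(r+1)}$ is a limit of combinations of $k(r+2)$ Gaussians. So it has at most $2k(r+2)$ sign changes.

Take an Auerbach basis $(H_j)$ of $V$ for the norm $\|\cdot\|_I$, so that the basis vectors and the coordinate functionals have norm $1$. If the asserted inequality fails at $y$, then $|H_j^{(r)}(y)|>k(2r/\rho)^r$ for some $j$. For independent random signs, $H=\sum\pm H_j$ then violates (7.2) at $y$ with probability at least $1/2$.

Given finitely many such points at mutual distances at least $2\rho$, one choice of signs violates (7.2) at half of them or more. Each violation requires a separate sign change of $H^{(r+1)}$. So there are at most $4k(r+2)$ points, and a maximal family gives the covering. □

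The next lemma combines the two estimates. Put $\kappa=\min(m,\log B)$.

**Lemma 7.5** *Let $F\in\mathcal G(m,B)$ with $\|F\|_A\le2$, and put $F_A=F1_A$. Let $\pi(\xi)$ be the product of the coordinates of $\xi$ in an orthonormal basis. For every $a'<1$ and $K\ge1$ there is $C=C(d,a',K)$ such that, for integers $r\ge\max(C,\log m)$ and $0<h\le1$, the set*

$$\big\{\mathbf x\in a'A:\ |\pi(h\partial)^r(E_{h^2}*F_A)(\mathbf x)|>r^{-Kr}\big\}$$

*is covered by $r^Cm\kappa^{d-1}$ cubes of side $h$.*

**Proof.** Work in the given basis, so that each unit is a product of $d$ univariate Gaussians. Put $\eta=r^{-K_1r}$ and $R=r^{K_2}\kappa$, where $K_1$ is large in terms of $K,d$, and $K_2$ is large in terms of $K_1$.

Cover $a'A$ by boundedly many cubes $Q$ of side $c$ whose concentric triples $3Q$ lie in $A$. If $Rh>c/2$, the whole ball is covered by $CR^d$ cubes of side $h$, which suffices because $\kappa\le m$. So assume $Rh\le c/2$ and fix $Q$.

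In one variable, let $\psi=(h\partial)^r(\chi E_{h^2})$, where $\chi$ is a cutoff of order $r$ and radius $r^2h$. Then $\|\psi\|_1\le r^{C_1r}$ with an absolute $C_1$, and $\psi$ differs from $(h\partial)^rE_{h^2}$ by at most $r^{C_1r}e^{-cr^4}$ in $L^1$. For $\mathbf x\in Q$ define functionals $\psi_j(H)=(\psi*H)(x_j)$. They satisfy

$$|\psi_j(H)|\le h^r\sup_{|y-x_j|\le2r^2h}|H^{(r)}(y)|. \tag{7.3}$$

Divide $\mathbb R^d$ into tubes parallel to the first axis, with cubical cross-sections of side $Rh$. When $d=1$ there is one tube. For a tube $T$, let $S_T$ be the set of units with centroids in the tripled tube. Then $\sum_T|S_T|\le3^{d-1}m$. For $\mathbf x\in Q\cap T$ we construct measures $\nu_j$ on the sides of $3Q$, each with $\|\nu_j\|\le\eta$.

*The coordinate $j=1$.* Apply Lemma 7.4, with $\rho=r^{K_2}h$, to the span of the first factors of the units in $S_T$. By (7.3), $\psi_1$ has norm at most $\eta$ on this span, unless $x_1$ lies in an exceptional set covered by $r^C|S_T|$ intervals of length $h$. Outside that set, the Hahn–Banach theorem gives a measure $\nu_1$ agreeing with $\psi_1$ on the span. If $S_T$ is empty, take $\nu_1=0$.

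*The coordinates $j\ge2$.* Consider the $j$-th factors of all units with $|v_{ij}-x_j|\ge Rh$.

If $\kappa=m$, Theorem 3.1 and (7.3) bound the norm of $\psi_j$ on their span by $(C(m+r)/R)^r\le\eta$. We obtain $\nu_j$ agreeing with $\psi_j$ on all of them.

If $\kappa<m$, put $n=\lceil\log_2(mB/\eta)\rceil\le Cr^2\kappa$. By (G), each such factor is within $2^{-n}$ of a polynomial of degree $n$ on $|y-x_j|\le Rh/4$. On polynomials of degree $n$ on this interval, $\psi_j$ has norm at most $(C(n+r)/R)^r\le\eta$, by Lemma 7.1 and (7.3). Let $\nu_j$, supported in the interval, agree with $\psi_j$ on these polynomials. Then $\psi_j-\nu_j$ has modulus at most $2r^{C_1r}\eta/(mB)$ on each factor.

Every unit belongs to $S_T$ or is treated in some coordinate $j\ge2$. Therefore

$$\Big|\Big(\bigotimes_j(\psi_j-\nu_j)\Big)F\Big|\le(2r^{C_1r})^d\eta.$$

The measure $\bigotimes\psi_j-\bigotimes(\psi_j-\nu_j)$ is supported in $3Q$, where $|F|\le2$, and has norm at most $(2r^{C_1r})^d\eta$. Hence $|(\bigotimes\psi_j)F|\le\frac12r^{-Kr}$. For large $r$, removing the cutoffs and replacing $F$ by $F_A$ changes this value by less than $\frac12r^{-Kr}$.

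The exceptional points in $Q$ are covered by $\sum_Tr^C|S_T|(R+1)^{d-1}$ cubes of side $h$. This is the required bound. □

In the proofs of Theorems 4.1 and 5.1 we put $r=\lceil C_0\log M\rceil$ and choose $C_0$ last. A quantity is *negligible* if it is at most $C(Mr)^Ce^{-cr}$, with constants independent of $C_0$. A sum of $(Mr)^C$ such quantities is negligible, and is less than $\varepsilon$ for large $C_0$. We may assume $\delta\le(1-a)/2$, since this changes $M$ by a constant factor. Note that $\|F\|_A\le2$.

**Proof of Theorem 4.1**

*Step 1: decomposition into scales.* Let $J$ be the least integer with $2^{-J}\le\delta/r$, and put $t_0=3\cdot4^{-J}$. On $aA$, the function $E_{t_0}*F_A$ differs from $f$ by at most $2\varepsilon$ plus a negligible error. It suffices to approximate it with negligible error.

Choose $d$ orthonormal bases such that every selection of one vector from each is linearly independent; generic bases have this property. Their coordinate products $\pi_1,\dots,\pi_d$ have no common complex zero except $0$. By the Nullstellensatz, $|\xi|^{2n_0}=\sum_iq_i\pi_i$ for some $n_0$ and real homogeneous polynomials $q_i$. Raising this identity to the power $dr$ gives, with $N=n_0dr$,

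$$|\xi|^{2N}=\sum_{i=1}^dQ_i(\xi)\,\pi_i(\xi)^r. \tag{7.4}$$

The degrees of the $Q_i$ are at most $Cr$, and the absolute values of their coefficients sum to at most $C^r$.

Taylor's formula in $t$ gives

$$E_{t_0}*F_A=\sum_{k<N}\frac{(t_0-3)^k}{k!}\Delta^kE_3*F_A+\int_{t_0}^3\frac{(t-t_0)^{N-1}}{(N-1)!}(-\Delta)^NE_t*F_A\,dt.$$

Put $h_j=2^{-j}$ and split the integral over the intervals $[3h_j^2,12h_j^2]$, $1\le j\le J$. Factor $E_1$ out of the first sum and $E_{h_j^2}$ out of the $j$-th integral. We get

$$E_{t_0}*F_A=\sum_{j=0}^JE_{h_j^2}*U_j .$$

Cauchy's estimate in complex time gives $\|\Delta^kE_t\|_1\le C\,k!\,(2/t)^k$. Hence $\|U_j\|_{\mathbb R^d}\le C^r$.

*Step 2: localization.* Fix $a<a''<a'<1$ and write $h=h_j$. If $h\ge r^{-3}$, let $X_j$ be the ball $rA$.

If $h<r^{-3}$, then $|U_j|$ is at most $12^N$ times the supremum over $t\in[3h^2,12h^2]$ of the modulus of

$$(h^2\Delta)^NE_{t-h^2}*F_A=\sum_i\big[Q_i(h\partial)E_{t-2h^2}\big]*\big[\pi_i(h\partial)^rE_{h^2}*F_A\big],$$

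where we used (7.4). The first bracket has $L^1$ norm at most $r^{C_2r}$, and mass at most $r^{C_2r}e^{-cr^4}$ outside the ball of radius $r^2h$. The second is bounded by $r^{C_2r}$. Here $C_2$ depends only on $d$.

Apply Lemma 7.5 to the $d$ bases with $K=C_2+2$. Let $X_j$ consist of the points of $a''A$ within $r^2h$ of the resulting cubes. Then $U_j$ is negligible on $a''A\setminus X_j$.

In both cases $X_j$ is covered by $r^Cm\kappa^{d-1}$ cubes of side $h$. By Gaussian decay, replacing $U_j$ by $U_j1_{X_j}$ causes a negligible error on $aA$.

*Step 3: discretization.* It remains to approximate

$$\int_{X_j}e^{-|\mathbf x-\mathbf y|^2/4h^2}\,(4\pi h^2)^{-d/2}U_j(\mathbf y)\,d\mathbf y .$$

This is the integral of a Gaussian unit with centroid $\mathbf y$ against a measure of norm at most $C^rh^{-d}$. Lemma 7.2, with $k$ a sufficiently large multiple of $r$, replaces it by $r^Cm\kappa^{d-1}$ units with negligible error. Their output weights are at most $C^rh^{-d}$, their widths are $1/(2h)$, and their centroids lie in $rA$. All these parameters are bounded by $M^C$. Summing over the $J+1\le Cr$ scales completes the proof. □

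**Proof of Theorem 4.2**

Let $k$ be the largest odd integer not exceeding $\kappa$, and put $p=\lfloor m/k\rfloor$. Choose points $\mathbf v_1,\dots,\mathbf v_p$ with spacing $m^{-2}$ on a segment of length $1/m$ in $(a/2)A$. For $b\ge m^3$ put

$$\Phi(\mathbf x)=\tfrac12\sum_{i=1}^pT_k\big(\gamma(b|\mathbf x-\mathbf v_i|)\big).$$

The polynomial $T_k$ has no constant term, and its coefficients are at most $e^k$ in modulus. So $\Phi\in\mathcal G(m,B)$. Since $|T_k(y)|\le k|y|$ on $[-1,1]$, at any point the terms other than the nearest one contribute $o(1)$. Thus $|\Phi|\le1$, and its Lipschitz constant is at most $m^2b$.

Let $D_i$ be the ball of radius $(\log m)^4/b$ about $\mathbf v_i$. These balls are disjoint. We prove the stated bound on $n$ under the following weaker assumption on $G\in\mathcal G(n,\exp(\log^2m))$:

$$\|G-c_i-\Phi\|_{D_i}\le\tfrac15\quad\text{for some constants }c_i,\qquad i=1,\dots,p. \tag{7.5}$$

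The theorem follows by taking $b=m^3$ and $f=\Phi$.

We may assume $n\le m^d$. Put $L=\log^2m$. Suppose that a ball of radius $\rho$ about $\mathbf x$ lies in $D_i$ and contains no centroid of $G$. By (G) and Lemma 7.1, applied to $G-c_i$ along lines,

$$|\nabla G(\mathbf x)|\le CL/\rho. \tag{7.6}$$

The function $\Phi$ falls from $\frac12+o(1)$ to $o(1)$ within distance $(\log m)/b$ of $\mathbf v_i$. So $|\nabla G|\ge cb/\log m$ somewhere in that region, and (7.6) forces a centroid in $D_i$. Hence $n\ge p$, which suffices when $k\le CL$.

Otherwise consider the annulus $1\le b|\mathbf x-\mathbf v_i|\le2$. We have $T_k(e^{-s^2})=\cos(k\arccos e^{-s^2})$, and the phase has derivative at least $ck$ on $[1,2]$. So every radial segment of length $C/(kb)$ in the annulus contains a point where $|\nabla G|\ge ckb$. By (7.6), every ball of radius $CL/(kb)$ in the annulus contains a centroid. There are at least $c(k/L)^d$ disjoint such balls. Therefore $n\ge cp(k/L)^d\ge cm\kappa^{d-1}/L^d$. □

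**Proof of Corollary 4.3**

(i) Scale $f$ so that $\|f\|_A\le1$. Apply Theorem 4.1 with $\varepsilon$ a constant multiple of $m^{-s}$ and $1/\delta$ polynomial in $m$.

(ii) For $j\ge j_0$, with $j_0$ large, let $\Phi_j$ be the function constructed above with $m=2^j$, $B=\exp(m^\theta)$ and $b=m^{s+3}$. Place its centroids on the segment $[4/m,5/m]$ of the first axis. Put $f=\sum_{j\ge j_0}2^{-js}\Phi_j$. The Lipschitz constants of the $\Phi_j$ grow at most exponentially in $j$, so $f$ is Hölder continuous. Its partial sums verify the hypothesis of (i).

For $l\ne j$, the balls $D_i$ belonging to $\Phi_j$ are at distance at least $2^{-l}$ from the centroids of $\Phi_l$. So $\sum_{l\ne j}2^{-ls}\Phi_l$ has uniformly bounded gradient on these balls, and varies by $o(2^{-js})$ on each. Consequently, if $\|f-G\|_{aA}\le2^{-js}/8$ and $j$ is large, then $2^{js}G$ satisfies (7.5).

A moderate order $s'$ would supply such a $G$ with $O(2^{js/s'})$ units and weights $2^{O(j)}$. The lower bound requires at least $c\,2^{j(1+(d-1)\theta)}/j^{2d}$ units. Hence $s'\le s_\theta$. □

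For perceptrons, the following lemma controls cancellation among directions. Here $\|P\|$ is the supremum norm on the unit sphere, and $\sigma$ is normalized surface measure.

**Lemma 7.6** *Let $d\ge2$ and let $D,n,r$ be positive integers. Let $\mu$ be a real measure on the unit sphere supported on $k$ points. Suppose that $|\int P\,d\mu|\le\Lambda\|P\|$ for all polynomials $P$ of degree at most $D+2nr$. Then there is a measure $\nu$, supported in $Ck$ caps of radius $1/n$, with $\|\nu\|\le\Lambda$ and*

$$\Big|\int P\,d(\mu-\nu)\Big|\le2^{-r}\Lambda\|P\|\qquad(\deg P\le D).$$

**Proof.** Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $n$ in $L^2(\sigma)$. By rotation invariance, $\mathcal K(\mathbf y,\mathbf y)$ equals the dimension $N\ge cn^{d-1}$ of this space. Take an orthonormal basis $(H_j)$ of the span of the $\mathcal K(\cdot,\mathbf y_i)$, where the $\mathbf y_i$ are the atoms of $\mu$, and put $W=N^{-1}\sum H_j^2$. Then

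$$\deg W\le2n,\qquad0\le W\le1,\qquad W(\mathbf y_i)=1,\qquad\int W\,d\sigma\le k/N.$$

By Bernstein's inequality on great circles, $W\ge1/4$ within distance $1/(8n)$ of every point where $W\ge1/2$. A packing argument shows that $\{W\ge1/2\}$ is covered by $Ck$ caps of radius $1/n$.

By the Hahn–Banach theorem, some measure $\nu_0$ of norm at most $\Lambda$ agrees with $\mu$ up to degree $D+2nr$. For $\deg P\le D$ we have

$$\int P\,d\mu=\int PW^r\,d\mu=\int PW^r\,d\nu_0.$$

Let $\nu$ be the restriction of $W^r\nu_0$ to $\{W\ge1/2\}$. □

**Proof of Theorem 5.1**

Adding a dummy variable if necessary, we assume $d=2q$. We use that $|\tau(z)|\le2$ for $|\operatorname{Im}z|\le|\operatorname{Re}z|$.

*Step 1: smoothing.* Let $\zeta$ be the convolution of $r$ uniform densities on the centred cube of half-side $\delta/(r\sqrt d)$. It is supported in $\delta A$ and satisfies $|\hat\zeta(\xi)|\le(Cr/(\delta|\xi|))^r$. On $aA$ we have $|\zeta*F-f|\le2\varepsilon$.

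Put $\tilde F(\mathbf x)=(\zeta*F)(\frac{1+a}2\mathbf x)$, so that $\|\tilde F\|_A\le2$. Rename $2a/(1+a)$ as $a$, and fix $a<a'<1$. It suffices to approximate $\tilde F$ on $aA$ with negligible error.

On $A$, we may replace $F$ by $F1_A$ in the definition of $\tilde F$. Split the resulting Fourier integral at $|\xi|=n/6$, and replace the exponentials of low frequency by Taylor polynomials. This shows that the distance on $A$ from $\tilde F$ to polynomials of degree $n\ge1$ is at most

$$Cn^d\big(2^{-n}+(Cr/(\delta n))^r\big). \tag{7.7}$$

Write each unit as the average of its two representations with opposite directions. Then

$$\tilde F(\mathbf x)=\sum_{i=1}^{2m}g_i(\mathbf y_i\cdot\mathbf x),\qquad|\mathbf y_i|=1.$$

Each $g_i$ is either constant or an average of functions $w\tau(s(t-z))$ with $|w|\le B$ and $|z-z_i|\le2\delta$, for some real $z_i$.

*Step 2: orthogonal expansion.* Let $G_i$ be the $q$-fold integral of $g_i$ from $0$, and expand $G_i=\sum c_{in}T_n$ on $[-1,1]$. Then

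$$\tilde F=\sum_{n\ge q}F_n,\qquad F_n(\mathbf x)=\int T_n^{(q)}(\mathbf y\cdot\mathbf x)\,d\mu_n(\mathbf y),\qquad\mu_n=\sum_ic_{in}\delta_{\mathbf y_i}.$$

Here $T_n^{(q)}=2^{q-1}(q-1)!\,n\,C^{d/2}_{n-q}$, where $C_k^{d/2}$ is the Gegenbauer polynomial. We use two classical facts [18].

- For $|\mathbf y|=1$, the function $C_k^{d/2}(\mathbf y\cdot\mathbf x)$ is orthogonal in $L^2(A)$ to all polynomials of degree less than $k$.
- On the sphere, it is the reproducing kernel in $L^2(\sigma)$ of the polynomials of degree at most $k$ with the parity of $k$.

By the first fact, $F_n$ is the orthogonal component of $\tilde F$ of degree $n-q$. Nikolskii's inequality gives $\|F_n\|_A\le Cn^C$. Together with (7.7), it also shows that $\sum_{n>n_1}\|F_n\|_A$ is negligible for $n_1=Cr/\delta$.

By the symmetrization, $\mu_n$ has the parity of $n-q$. So by the second fact, $\mu_n$ agrees up to degree $n-q$ with the measure $F_n\sigma/(2^{q-1}(q-1)!\,n)$. In particular, however large the weights are,

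$$\Big|\int P\,d\mu_n\Big|\le Cn^C\|P\|\qquad(\deg P\le n-q). \tag{7.8}$$

*Step 3: lowering the degree in the interior.* A polynomial $P$ of degree $n$ bounded by $1$ on $[-1,1]$ satisfies

$$|P(x+iy)|\le e^{n|\operatorname{Im}\arccos(x+iy)|}\le e^{n|y|/\sqrt{1-x^2}}\qquad(|x|<1). \tag{7.9}$$

For small $y>0$ this gives $|P(a\cos(\varphi+iy))|\le e^{na\sinh y}$. Fix such a $y$, and $0<\beta<1/10$, with $(1+5\beta)a\sinh y<(1-3\beta)y$.

For a given $\lambda$, let $S$ be truncation of the Chebyshev series on $[-a,a]$ at degree $D=\lfloor(1-3\beta)\lambda\rfloor$. Then

$$\|P-SP\|_{[-a,a]}\le Ce^{-c\lambda}\|P\|_{[-1,1]}\qquad(\deg P\le(1+5\beta)\lambda). \tag{7.10}$$

*Step 4: scales and positions.* Put $L=r+\lceil\log B\rceil$. Let $V$ be the distribution function of a sum of independent variables, $r$ of them uniform on $[-\frac1{2r},\frac1{2r}]$ and $L$ uniform on $[-\frac1{2L},\frac1{2L}]$. Take $\lambda_0=Cr$ with $C$ large, and put

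$$\lambda_j=(1+\beta)^j\lambda_0,\qquad V_j(n)=V\Big(\frac{n-\lambda_j}{\beta\lambda_j}\Big).$$

Up to a negligible error, $\tilde F$ is the sum of $\sum_n(1-V_0(n))F_n$ and at most $Cr$ blocks $\sum_nu(n)F_n$, where $u=V_j-V_{j+1}$ and $\lambda_j\le Cr/\delta$.

Fix a block and write $\lambda=\lambda_j$. The support of $u$ lies in $[(1-\beta)\lambda,(1+3\beta)\lambda]$. The function

$$\tilde u(n)=V\Big(\frac{n-\lambda}{\beta\lambda}+2\Big)-V\Big(\frac{n-\lambda}{\beta\lambda}-4\Big)$$

equals $1$ there and is supported in $[(1-3\beta)\lambda,(1+5\beta)\lambda]$. For $v\in\{u,\tilde u\}$ and $k\in\{r,L\}$, Poisson summation gives

$$\Big|\sum_nv(n)e^{in\varphi}\Big|\le C\lambda\min\Big(1,\frac{Ck}{\lambda|\varphi|}\Big)^k\qquad(|\operatorname{Re}\varphi|\le\pi,\ |\operatorname{Im}\varphi|\le C/\lambda). \tag{7.11}$$

Let $N=\lceil4\lambda\rceil$ and $\varphi_l=2\pi l/N$ for $1\le l\le N$. Define

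$$H_i(\varphi)=\sum_nu(n)c_{in}\cos n\varphi,\qquad\mu^l=\sum_iH_i(\varphi_l)\delta_{\mathbf y_i},\qquad\Psi_l=2\sum_n\tilde u(n)\cos(n\varphi_l)\,T_n^{(q)}.$$

By (7.8), $\mu^l$ has norm at most $\lambda^C$ as a functional on polynomials of degree at most $(1-\beta)\lambda-q$.

For $\mathbf x\in aA$, replacing $T_n^{(q)}$ by $ST_n^{(q)}$ in each $F_n$ of the block causes a negligible error, by (7.8) and (7.10). Discrete orthogonality of cosines then turns the block into

$$\frac1N\sum_l\int(S\Psi_l)(\mathbf y\cdot\mathbf x)\,d\mu^l(\mathbf y). \tag{7.12}$$

We have $\|\Psi_l\|_{[-1,1]}\le\lambda^C$. By (7.11) with $k=r$ and Cauchy's estimate,

$$|\Psi_l(z)|\le\lambda^C\min\Big(1,\frac{Cr}{\lambda|z-\cos\varphi_l|}\Big)^r\qquad(|\operatorname{Re}z|\le a',\ |\operatorname{Im}z|\le2/\lambda). \tag{7.13}$$

Hence the terms of (7.12) with $|\cos\varphi_l|>a'$ are negligible, and we discard them.

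*Step 5: each unit matters at $O(L)$ positions.* We claim that for each $i$, the number $H_i(\varphi_l)$ is negligible for all but $CL$ of the remaining $l$. For constant $g_i$ it is zero. Put $\rho=C_1L/\lambda$ with $C_1$ large. If $\rho>1/4$, then $N\le CL$ and there is nothing to prove.

Otherwise suppose that $|\cos\varphi-z_i|\ge20\rho+2\delta$. Then $G_i(\cos\,\cdot)$ extends holomorphically to the disc of radius $4\rho$ about $\varphi$, with bound $CB$. Split it using a cutoff $\chi$ of order $L$ and radius $\rho$, centred at $\varphi$.

After $L$ integrations by parts, the Fourier coefficients of $\chi\,G_i(\cos\,\cdot)$ of index $|n|\ge\lambda/2$ are at most $CB(CL/(\rho\lambda))^L$. The contribution of the remaining part to $H_i(\varphi)$ is estimated by (7.11) with $k=L$. Together these give

$$|H_i(\varphi)|\le C\lambda Be^{-L}\le C\lambda e^{-r}.$$

Since $|\cos\varphi_l|\le a'$, the condition on $\varphi$ fails for at most $C\lambda(\rho+\delta)\le CL$ indices $l$. This proves the claim.

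Delete the negligible atoms. If $k_l$ atoms remain in $\mu^l$, then $\sum_lk_l\le CmL$.

*Step 6: moderate coefficients.* Apply Lemma 7.6 to each of these measures, with $n=\lfloor\beta\lambda/(2r)\rfloor$. It gives measures $\nu^l$ of norm at most $\lambda^C$, supported in $Ck_l$ caps of radius $Cr/\lambda$. In (7.12) we may replace $\mu^l$ by $\nu^l$, and then $S\Psi_l$ by $\Psi_l$, with negligible error.

Next apply Lemma 7.2 with $h=1/\lambda$ and $k=r$, using (7.13). Up to a negligible error, the block becomes a combination of $r^CmL$ functions $\Psi_l(\mathbf y\cdot\mathbf x)$, with $|\mathbf y|=1$ and coefficients at most $\lambda^C$.

*Step 7: return to perceptrons.* For $|t|\le a$, integrate $\lambda\Psi_l(z)\coth(\lambda(z-t))$ around the rectangle $|\operatorname{Re}z|\le a'$, $|\operatorname{Im}z|\le\pi/(2\lambda)$. On the horizontal sides $\coth$ becomes $\tanh$, and on the vertical sides it equals $\pm1+O(e^{-c\lambda})$. Thus

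$$\Psi_l(t)=w_0+\frac\lambda\pi\int_{-a'}^{a'}\operatorname{Im}\Psi_l\Big(s+\frac{i\pi}{2\lambda}\Big)\,\tau(\lambda(t-s))\,ds+O(\lambda^Ce^{-c\lambda}), \tag{7.14}$$

where $|w_0|\le\lambda^C$. By (7.13), the integral can be restricted to $|s-\cos\varphi_l|\le Cr/\lambda$. Lemma 7.2 replaces it by $Cr^2$ perceptrons with parameters at most $\lambda^C$. The constant takes one more perceptron.

Finally, the part $\sum(1-V_0(n))F_n$ involves only $n\le2\lambda_0$. By Step 2, each of these $F_n$ is the integral of $T_n^{(q)}(\mathbf y\cdot\mathbf x)$ against a measure of norm at most $r^C$. Apply Lemma 7.2 on the whole sphere. Then apply (7.14) to $T_n^{(q)}$ with $\lambda=\lambda_0$, and Lemma 7.2 on the whole interval. The required complex bounds follow from (7.9). This takes $r^C$ units.

Altogether we have used $r^CmL\le C(\log M)^Cm\log B$ units, with parameters bounded by $M^C$. □

**Proof of Theorem 5.2**

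*The function.* Put $k=\lfloor c_0m\rfloor$ with $c_0$ small, and $P=\log^2m$. Let $s_1,\dots,s_J$ be a maximal progression in $[1/2,1]$ with step $P^2/k$. Define

$$f(\mathbf x)=\frac1J\sum_{j=1}^J\cos(\xi_j\cdot\mathbf x),\qquad\xi_j=k(s_j,s_j^3,0,\dots,0).$$

It is bounded by $1$ and has Lipschitz constant at most $2k\le m$.

Let $Y(z)=\exp(k(zx_1-z^3x_2))$, so that $Y(is_j)=e^{i\xi_j\cdot\mathbf x}$. For $\mathbf x\in A$ and $|z|\le10$ we have $|Y(z)|\le e^{Ck}$. Interpolate $Y$ at $N$ equally spaced points of $[-1,1]$. On the unit disc the error is at most $Ce^{Ck}(2/9)^N$, and the Lagrange polynomials are bounded by $(2e)^N$.

Taking $N=Ck$ and real parts, we approximate $f$ within $e^{-k}$ by a combination of $N$ real exponentials $e^{\mathbf v\cdot\mathbf x}$, with $|\mathbf v|\le2k$ and coefficients at most $e^{Ck}$. Now use

$$e^{\mathbf v\cdot\mathbf x}=\frac{e^b}2\Big(1+\tau\Big(\frac{\mathbf v\cdot\mathbf x-b}2\Big)\Big)+O(e^{4k-b}),$$

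with $b$ a large multiple of $k$. For small $c_0$ and large $m$, this gives a member of $\mathcal P(m,e^m)$ within $1/m$ of $f$.

*The tests.* Let $G$ be as in the theorem, and assume $n\le m^2$. Put $\mathbf y_j=\xi_j/|\xi_j|$, and let $t$ range over a maximal progression in $[0,a/2]$ with step $P^2/k$.

For each pair $(j,t)$, let $\mathbf X$ be a Gaussian vector with mean $t\mathbf y_j$. Its standard deviation is $h=P/k$ along $\mathbf y_j$ and $1/P$ in the orthogonal directions. Define

$$\Lambda_{jt}(H)=\mathbb E\big[e^{-i\xi_j\cdot\mathbf X}H(\mathbf X)\big].$$

The directions $\mathbf y_j$ are separated by angles at least $cP^2/k$. So among the exponentials $e^{\pm i\xi_l\cdot\mathbf x}$, all except $e^{i\xi_j\cdot\mathbf x}$ give values of modulus at most $e^{-cP^2}$. Hence $|\Lambda_{jt}(f)|\ge1/(2J)-e^{-cP^2}$.

The probability that $\mathbf X\notin aA$ is also at most $e^{-cP^2}$, and $J=o(m)$. It follows that $|\Lambda_{jt}(G)|\ge1/(4J)$. Therefore some unit of $G$, taken with output weight $1$, has $|\Lambda_{jt}|\ge e^{-CP}$.

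*Each unit passes boundedly many tests.* A constant unit has $|\Lambda_{jt}|\le e^{-cP^2}$. Write any other unit as $\tau(s(\mathbf y\cdot\mathbf x-z))$ with $|\mathbf y|=1$. Let $\alpha$ be the angle between $\mathbf y$ and $\mathbf y_j$, and put $U=\mathbf y\cdot\mathbf X$. Then

$$\operatorname{Var}(\xi_j\cdot\mathbf X\mid U)=|\xi_j|^2h^2\,\frac{P^{-2}\sin^2\alpha}{h^2\cos^2\alpha+P^{-2}\sin^2\alpha}.$$

If $|\sin\alpha|\ge P^2/k$, this variance is at least $cP^2$. Conditioning on $U$ gives $|\Lambda_{jt}|\le e^{-cP^2}$.

Otherwise $h^2/2\le\operatorname{Var}U\le2h^2$. Conditioning then bounds $|\Lambda_{jt}|$ by $|\mathbb E[e^{-i\omega U}\tau(s(U-z))]|$, where $\omega=\operatorname{Cov}(\xi_j\cdot\mathbf X,U)/\operatorname{Var}U$ satisfies $|\omega|\ge ck$.

Suppose that $|t\cos\alpha-z|\ge4Ph$. Then the activation is holomorphic and bounded by $2$ within distance $2Ph$ of the mean of $U$. Shift the part of the integral within $Ph$ of the mean by $cPh$, in the imaginary direction in which $e^{-i\omega U}$ decays. The shifted segment, the two connecting segments and the Gaussian tails each contribute at most $e^{-cP^2}$.

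So a unit can have $|\Lambda_{jt}|\ge e^{-CP}$ only if $|\sin\alpha|<P^2/k$ and $|t\cos\alpha-z|<4P^2/k$. This holds for boundedly many pairs $(j,t)$. There are at least $ck^2/P^4$ pairs, and hence $n\ge cm^2/(\log m)^8$. □
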